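\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\textbf{A Short Proof of the Optimal Queue Design Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Che and Tercieux (2023) study a designer who controls entry, exit, service priority and information in a Markovian queue of identical agents with linear waiting costs. When arrival and service rates are regular, they show that a cutoff on entry, first-come-first-served (FCFS) service, and no information beyond recommendations are jointly optimal in the steady state. We give a short proof of this theorem under the same assumptions. The cutoff follows from one mean-preserving contraction of the queue-length distribution. The incentive to stay in the queue follows from a linear recursion that keeps a sequence of weights monotone. The proof uses no duality, differential equations or truncation, and it treats bounded and unbounded queues together.

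\medskip\noindent\textbf{JEL Classification Numbers}: C61, C78, D47, D83
\end{abstract}

\section{Introduction}

A queue works only if people are willing to remain in it. A call center can turn callers away, decide whom to answer next, and choose what to announce, but it cannot stop anyone from hanging up. \citet{CT}, henceforth CT, solve the resulting design problem for identical agents with linear waiting costs, allowing arrival and service rates to depend on the length of the queue. Their main theorem says that, under a regularity condition on these rates, it is optimal to admit agents up to a cutoff, serve them \textit{first-come-first-served} (FCFS), and tell them nothing except whether to join and stay.

Their proof has two parts. The first solves a relaxed program over steady-state distributions. It truncates the program, applies Lagrangian duality, examines three perturbations of a saddle point, and passes to the limit. The second shows that agents do not want to leave. It derives a nonlinear system of differential equations for likelihood ratios of beliefs and examines the first time at which a ratio could rise. Unbounded queues then require an existence theorem for differential equations in $\ell^1$, Gr\"onwall's inequality, and another limit.

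We keep the division into two parts and replace each part by a short direct argument.

For the cutoff, we select the optimal distribution under which the queue is empty least often. Suppose it restricts entry into some state $m$ and yet visits states above $m$. Then a little probability can be moved to $m$ from both sides without changing the mean queue length. Waiting costs are unchanged. Service does not fall, because the service rate is concave in the queue length. The new distribution is therefore optimal too, and its queue is empty less often, which is a contradiction.

For the incentive to stay, we compare an agent who has been waiting with one who has just entered. Divide the probability of being in position $\ell$ after a wait of $t$ by the probability of entering in position $\ell$. When time is counted in ticks of a Poisson clock, these ratios obey a \textit{linear} recursion, and a chain of three inequalities shows that they remain nonincreasing in $\ell$. Waiting thus shifts an agent's belief toward the front of the queue, so an agent who was willing to enter is willing to stay.

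Neither argument needs the queue to have a last position, which is why both limiting procedures disappear. The Appendix contains the whole proof and assumes no result from CT.

\smallskip
\textbf{Related Literature.}
The model and Theorem~\ref{thm:main} are due to CT, who build on \citet{Naor}. So are the relaxed program, the compactness argument showing that it has a solution, the formula for waiting times under FCFS, and the insight that beliefs improve in the likelihood-ratio order. We reprove what we use. Our comparisons refer to the July 2023 version of their paper, and we know of no different proof at this level of generality. The survey by \citet{Che} presents the results for constant arrival and service rates. It sketches the cutoff argument with Lagrange multipliers and refers to CT for the details.

Optimizing over steady-state distributions, and perturbing them to obtain a threshold, goes back at least to \citet{LI}. \citet{AIM} combine such a perturbation with compactness. Those threshold results concern a single server under FCFS and agents who never choose to leave. Our perturbation is a mean-preserving contraction in the sense of \citet{RS}. Together with the tie-breaking rule, it handles all concave service rates and the participation constraint at once.

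The Poisson clock is the uniformization device of \citet{Jensen}. Proving an ordering by checking that one step of a Markov chain preserves monotone sequences is also classical; see \citet{KK} and, for ratios of distributions, \citet{DF}. What we add is the observation that, once probabilities are divided by the entry distribution, CT's regularity condition is the inequality this check requires.

\section{Model and Preliminaries}

We recall CT's model, mostly in their notation. Time is continuous.

\paragraph{Payoffs.}
An agent obtains $V>0$ on being served and pays $C>0$ per unit of time in the queue, including time in service. His outside option is worth zero. The service provider earns $R>0$ per agent served.

\paragraph{Primitive process.}
With $k$ agents in the queue, arrivals occur at rate $\lambda_k\ge 0$ and services at total rate $\mu_k$. Throughout,
\[
\lambda_0>0,\qquad 0=\mu_0<\mu_1\le\mu_2\le\cdots,\qquad M\triangleq\sup_k\mu_k<\infty .
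\]

\begin{definition}
The service process $\mu$ is \textsf{regular} if $\mu_k-\mu_{k-1}$ is nonincreasing in $k\ge1$, that is, if $\mu$ is concave. The primitive process $(\lambda,\mu)$ is \textsf{regular} if, in addition, $\lambda_k-\lambda_{k-1}\le\mu_k-\mu_{k-1}$ for all $k\ge2$.
\end{definition}

\paragraph{Designer's policy.}
An agent's state is $(k,\ell)$, where $k$ is the queue length and $\ell\le k$ is his position in order of arrival. The designer has three instruments.

\smallskip
\textbf{$\bullet$ Entry and exit rule $(x,y,z)$:}
An arrival who finds $k$ agents is admitted with probability $x_k$. The agent in state $(k,\ell)$ is removed at rate $y_{k,\ell}\ge0$. He is also removed with probability $z_{k,\ell}$ when a newcomer is admitted. At most one agent is displaced in this way, so $\sum_\ell z_{k,\ell}\le1$.

\smallskip
\textbf{$\bullet$ Queueing rule $q$:}
The agent in state $(k,\ell)$ is served at rate $q_{k,\ell}\ge0$. Any $j$ agents together receive a rate of at most $\mu_j$, and no capacity is wasted: $\sum_{\ell\le k}q_{k,\ell}=\mu_k$. \textsf{FCFS} is the rule $q_{k,\ell}=\mu_\ell-\mu_{\ell-1}$. It meets these requirements when $\mu$ is regular, since the first $j$ rates are then the largest and add up to $\mu_j$.

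\smallskip
\textbf{$\bullet$ Information rule $I$:}
For each $t\ge0$, $I^t$ is a distribution of Bayesian posteriors about $(k,\ell)$ held by an agent who has waited for time $t$. Under \textsf{no information} there is one posterior for each $t$. It conditions only on having been admitted and on still being in the queue after time $t$.

\paragraph{Steady state.}
Attention is confined to entry and exit rules that \textsf{generate} a distribution $p\in\Delta(\mathbb Z_+)$ of the queue length, meaning that
\begin{equation}
\lambda_kx_k\Big(1-\sum_\ell z_{k,\ell}\Big)p_k=\Big(\mu_{k+1}+\sum_\ell y_{k+1,\ell}\Big)p_{k+1}\qquad\text{for all }k\ge0. \tag{$B$}\label{B}
\end{equation}
We write
\[
\Lambda\triangleq\sum_kp_k\lambda_kx_k,\qquad S(p)\triangleq\sum_kp_k\mu_k,\qquad L(p)\triangleq\sum_kp_kk
\]
for the entry rate, the mean service rate and the mean queue length. Priors come from the steady state, so an entrant finds $k$ agents with probability $p_k\lambda_kx_k/\Lambda$.

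\paragraph{Incentives.}
Let $\sigma_{k,\ell}$ be the probability that an agent in state $(k,\ell)$ is eventually served, and let $\tau_{k,\ell}$ be his expected remaining time in the queue. Agents must be willing to join and to stay:
\begin{equation}
\sum_{k,\ell}\gamma^t_{k,\ell}\,(V\sigma_{k,\ell}-C\tau_{k,\ell})\ge0\qquad\text{for all }t\ge0\text{ and }\gamma^t\in\operatorname{supp}(I^t). \tag{$IC$}\label{IC}
\end{equation}
If $\Lambda=0$, nobody enters and the constraint is vacuous.

\paragraph{Problem statement.}
Given a weight $\alpha\in[0,1]$ on agents' welfare, the designer's payoff is
\[
W(p)\triangleq(1-\alpha)R\,S(p)+\alpha\big[V S(p)-C L(p)\big].
\]
Problem $[P]$ is to maximize $W(p)$ over $(p,x,y,z,q,I)$ subject to \eqref{B} and \eqref{IC}.

\section{Main Result}

\begin{definition}
A \textsf{cutoff policy} has $y=z=0$ and, for some $K\in\mathbb Z_+\cup\{\infty\}$, has $x_k=1$ for $k<K-1$, $x_k\in(0,1]$ for $k=K-1$, and $x_k=0$ for $k\ge K$.
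\end{definition}

\begin{theorem}[CT, Theorem 1]\label{thm:main}
If $(\lambda,\mu)$ is regular, then $[P]$ has an optimal solution consisting of a cutoff policy, FCFS, and no information.
\end{theorem}

Section~\ref{sec:cutoff} finds a cutoff policy that solves a relaxation of $[P]$. Section~\ref{sec:fcfs} shows that FCFS with no information makes this policy incentive compatible. The proofs of the intermediate results are in the Appendix.

\subsection{Optimality of a Cutoff Policy}\label{sec:cutoff}

Following CT, let $[P']$ be the problem of maximizing $W(p)$ over $p\in\Delta(\mathbb Z_+)$ subject to
\begin{align}
V S(p)&\ge C L(p), \tag{$IR$}\label{IR}\\
\lambda_kp_k&\ge\mu_{k+1}p_{k+1}\qquad\text{for all }k\ge0. \tag{$B'$}\label{Bp}
\end{align}
The first constraint says that agents break even on average. The second says that the designer can slow the growth of the queue but cannot speed it up.

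\begin{lemma}\label{lem:relax}
Let $(\lambda,\mu)$ be regular. If $(p,x,y,z,q,I)$ is feasible in $[P]$, then $p$ is feasible in $[P']$.
\end{lemma}

\begin{theorem}\label{thm:cutoff}
Let $\mu$ be regular. Then $[P']$ has optimal solutions, and one of them has the smallest $p_0$ among them. Any such solution is generated by a cutoff policy.
\end{theorem}

A mean-preserving contraction of $p$ leaves $L(p)$ unchanged and weakly raises $S(p)$. It therefore hurts neither the objective nor \eqref{IR}. Since there is no trade-off between the two, there is no need for a multiplier.

\subsection{Implementation by FCFS with No Information}\label{sec:fcfs}

The only features of a cutoff policy that we use here are that nobody is removed and that $x_k$ is nonincreasing in $k$.

\begin{lemma}\label{lem:wait}
Under FCFS with $y=z=0$, an agent in position $\ell$ is served with probability one, after an expected time $\tau_\ell=\ell/\mu_\ell$.
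\end{lemma}

Suppose $y=z=0$ and $\Lambda>0$. By \eqref{B}, an entrant starts in position $\ell\ge1$ with probability
\begin{equation}\label{eq:entry}
\gamma_\ell\triangleq\frac{p_{\ell-1}\lambda_{\ell-1}x_{\ell-1}}{\Lambda}=\frac{p_\ell\,\mu_\ell}{\Lambda}.
\end{equation}
The next lemma describes how waiting reweights this distribution.

\begin{lemma}\label{lem:weights}
Let $(\lambda,\mu)$ be regular, let $x$ be nonincreasing, and let $(x,0,0)$ generate $p$ with $\Lambda>0$. For each $t\ge0$ there are numbers $w_1(t)\ge w_2(t)\ge\cdots\ge0$ such that, under FCFS,
\[
\Pr\{\text{an entrant is still waiting after time $t$, in position $\ell$}\}=\gamma_\ell\,w_\ell(t)\qquad\text{for all }\ell\ge1 .
\]
\end{lemma}

For example, let $\lambda_k=\mu_{k+1}=1$ for all $k$, and admit an agent exactly when fewer than two are present. Then $\gamma_1=\gamma_2=1/2$, $w_1(t)=(1+t)e^{-t}$ and $w_2(t)=e^{-t}$.

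In general, the value $V-C\tau_\ell$ of position $\ell$ is nonnegative up to some point in the queue and negative from there on. Nonincreasing weights favor the first group of positions, so they cannot turn a nonnegative average into a negative one. This gives the second half of the proof.

\begin{theorem}\label{thm:fcfs}
Let $(\lambda,\mu)$ be regular, let $x$ be nonincreasing, and let $(x,0,0)$ generate a distribution $p$ that satisfies \eqref{IR}. Then FCFS with no information satisfies \eqref{IC}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:cutoff} gives a cutoff policy whose distribution $p$ solves $[P']$. By Theorem~\ref{thm:fcfs}, this policy is feasible in $[P]$ when combined with FCFS and no information. By Lemma~\ref{lem:relax}, nothing feasible in $[P]$ yields more than $W(p)$.
\end{proof}

\section{Concluding Remarks}

\indent\textbf{The role of regularity.}
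The recursion behind Lemma~\ref{lem:weights} gives $w_\ell(t)=1-(\mu_\ell-\lambda_\ell x_\ell)\,t+o(t)$ as $t\to0$ whenever $\gamma_\ell>0$. The weights can therefore be monotone for small $t$ only if the net outflow $\mu_\ell-\lambda_\ell x_\ell$ is nondecreasing across these positions. Regularity supplies this property, and the proof shows that it keeps the weights monotone at all times.

\smallskip
\textbf{General queueing and information rules.}
CT's online appendix allows queueing and information rules that depend on history. It requires of them the identities \eqref{eq:little} below, and that posteriors average to the prior. The proof of Lemma~\ref{lem:relax} needs nothing else about $q$ and $I$, so our proof also establishes optimality in that larger class.

\smallskip
\textbf{Other results of CT.}
CT also show that FCFS is necessary for optimality in a rich domain, bound the optimal cutoff, treat a long-run average version of the problem, and compare beliefs at any two dates. Theorem~\ref{thm:main} does not involve these results, and we do not reprove them. In particular, Lemma~\ref{lem:weights} compares each date only with the date of entry, which is all that \eqref{IC} requires.

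\appendix
\section*{Appendix}

\section{Proofs from Section~\ref{sec:cutoff}: The Cutoff Policy}

\subsection{Proof of Lemma~\ref{lem:relax}}

Condition \eqref{B} implies \eqref{Bp}, because $x_k\le1$ and $y,z\ge0$. If $\Lambda=0$, then \eqref{B} gives $p_0=1$ and \eqref{IR} holds. So let $\Lambda>0$. Regularity gives $\lambda_k\le\lambda_1+M$ for $k\ge1$. Hence $\Lambda<\infty$, and the queue length, which has the invariant distribution $p$, is positive recurrent.

Let $\bar\sigma$ and $\bar\tau$ be an entrant's ex ante service probability and expected time in the queue. Cut time into cycles at the instants when the queue empties. In each cycle, the number of entrants who get served equals the number of services, and the entrants' times in the queue add up to the integral of the queue length. Taking expectations and dividing by the mean length of a cycle gives
\begin{equation}\label{eq:little}
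\Lambda\bar\sigma=S(p),\qquad\Lambda\bar\tau=L(p).
\end{equation}
(The second identity is Little's law; see \citealp{Little,Jewell}.) Posteriors average to the prior, so averaging \eqref{IC} at $t=0$ yields $V\bar\sigma\ge C\bar\tau$. By \eqref{eq:little}, this is \eqref{IR}. \qed

\subsection{Proof of Theorem~\ref{thm:cutoff}}

\textbf{Existence.}
Give $\Delta(\mathbb Z_+)$ the $\ell^1$ metric. The function $S$ is continuous because $\mu$ is bounded. The function $L$ is lower semicontinuous because it is the supremum of its partial sums. The feasible set of $[P']$ is therefore closed, and $W$ is upper semicontinuous on it. This set contains the point mass at $0$. It is compact, since \eqref{IR} bounds the tails uniformly:
\[
\sum_{k\ge N}p_k\le \frac{L(p)}{N}\le\frac{VM}{CN}.
\]
The optimal solutions thus form a nonempty compact set, on which $p_0$ attains a minimum. Let $p$ be any minimizer.

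\smallskip\noindent\textbf{Structure.}
By \eqref{Bp}, $p_k=0$ implies $p_{k+1}=0$. So the support of $p$ is $\{k\in\mathbb Z_+:k\le K\}$ for some $K\in\mathbb Z_+\cup\{\infty\}$. We claim that
\begin{equation}\label{eq:bind}
\lambda_{m-1}p_{m-1}=\mu_mp_m\qquad\text{whenever }1\le m<K.
\end{equation}
Suppose instead that $\lambda_{m-1}p_{m-1}>\mu_mp_m$ for such an $m$. The numbers
\[
A\triangleq\sum_{k<m}(m-k)p_k,\qquad D\triangleq\sum_{k>m}(k-m)p_k
\]
are positive and finite. For small $\varepsilon>0$, take mass $d_k=\varepsilon p_k/A$ from each $k<m$ and mass $d_k=\varepsilon p_k/D$ from each $k>m$, and put all of it on $m$. Call the resulting distribution $\hat p$. Then
\begin{align*}
L(\hat p)-L(p)&=\sum_{k\ne m}d_k(m-k)=\varepsilon-\varepsilon=0,\\
S(\hat p)-S(p)&=\sum_{k\ne m}d_k(\mu_m-\mu_k)\ge(\mu_m-\mu_{m-1})\sum_{k\ne m}d_k(m-k)=0,
\end{align*}
where the inequality holds term by term because $\mu$ is concave. Hence $\hat p$ satisfies \eqref{IR} and $W(\hat p)\ge W(p)$.

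The distribution $\hat p$ also satisfies \eqref{Bp}. At $k=m-1$ the constraint was slack, and $\varepsilon$ is small. At $k=m$ we have raised $p_m$ and lowered $p_{m+1}$. At every other $k$, both sides have been multiplied by the same positive number. So $\hat p$ is optimal, and $\hat p_0<p_0$. This contradiction proves \eqref{eq:bind}.

Finally, set $x_k=\mu_{k+1}p_{k+1}/(\lambda_kp_k)$ for $k<K$ and $x_k=0$ for $k\ge K$. For $k<K$, \eqref{Bp} shows that $x_k$ is well defined and lies in $(0,1]$. For $k<K-1$, \eqref{eq:bind} gives $x_k=1$. Thus $(x,0,0)$ is a cutoff policy, and it generates $p$ by construction. \qed

\section{Proofs from Section~\ref{sec:fcfs}: FCFS with No Information}

Under FCFS without removals, later arrivals do not affect an agent. He leaves position $\ell$ at total rate $\mu_\ell$: he moves to position $\ell-1$ at rate $\mu_{\ell-1}$, and he is served at rate $\mu_\ell-\mu_{\ell-1}$.

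\subsection{Proof of Lemma~\ref{lem:wait}}

The agent is served after at most $\ell$ transitions. Conditioning on the first one gives $\mu_\ell\tau_\ell=1+\mu_{\ell-1}\tau_{\ell-1}$, where the last term is zero for $\ell=1$. Hence $\mu_\ell\tau_\ell=\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}

The statement does not depend on the unit of time, so let $M=1$. Put $a_\ell\triangleq\lambda_\ell x_\ell$. Since $x$ is nonincreasing and $(\lambda,\mu)$ is regular,
\begin{equation}\label{eq:reg}
a_{\ell+1}-a_\ell\le x_\ell(\lambda_{\ell+1}-\lambda_\ell)\le x_\ell(\mu_{\ell+1}-\mu_\ell)\le\mu_{\ell+1}-\mu_\ell\qquad\text{for all }\ell\ge1.
\end{equation}

Generate the agent's transitions with a Poisson clock of rate $1$. At each tick, an agent in position $\ell$ stays with probability $1-\mu_\ell$, moves to $\ell-1$ with probability $\mu_{\ell-1}$, and is served otherwise. This reproduces the rates above. The probability $u^n_\ell$ that an entrant is waiting in position $\ell$ after $n$ ticks satisfies
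\[
u^0_\ell=\gamma_\ell,\qquad u^{n+1}_\ell=(1-\mu_\ell)u^n_\ell+\mu_\ell u^n_{\ell+1}.
\]
By \eqref{eq:entry}, $\mu_\ell\gamma_{\ell+1}=a_\ell\gamma_\ell$. It follows that $u^n_\ell=\gamma_\ell w^n_\ell$, where $w^n_\ell$ is defined for all $\ell\ge1$ by
\[
w^0_\ell=1,\qquad w^{n+1}_\ell=(1-\mu_\ell)w^n_\ell+a_\ell w^n_{\ell+1}.
\]
All these numbers are nonnegative. If $w^n_\ell$ is nonincreasing in $\ell$, then
\begin{align*}
w^{n+1}_\ell&\ge(1-\mu_\ell+a_\ell)\,w^n_{\ell+1}&&\text{since }w^n_\ell\ge w^n_{\ell+1},\\
&\ge(1-\mu_{\ell+1}+a_{\ell+1})\,w^n_{\ell+1}&&\text{by \eqref{eq:reg}},\\
&\ge w^{n+1}_{\ell+1}&&\text{since }w^n_{\ell+1}\ge w^n_{\ell+2}.
\end{align*}
By induction, $w^n_\ell$ is nonincreasing in $\ell$ for every $n$. The number of ticks by time $t$ is Poisson and independent of the moves, so the lemma holds with
\[
w_\ell(t)\triangleq\sum_{n\ge0}e^{-t}\frac{t^n}{n!}\,w^n_\ell .
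\]
The series converges because $w^n_\ell\le w^n_1\le1/\gamma_1$, where $\gamma_1>0$ by \eqref{B} and $\Lambda>0$. \qed

\subsection{Proof of Theorem~\ref{thm:fcfs}}

We may assume $\Lambda>0$. The sequence $g_\ell\triangleq V\mu_\ell-C\ell$ is concave, starts at $g_0=0$, and tends to $-\infty$. So there is an $m\ge1$ with $g_\ell\ge0$ for $\ell<m$ and $g_\ell<0$ for $\ell\ge m$. Fix $t\ge0$. The weights of Lemma~\ref{lem:weights} are nonincreasing, so $w_\ell(t)g_\ell\ge w_m(t)g_\ell$ for every $\ell\ge1$. By \eqref{eq:entry}, Lemma~\ref{lem:wait} and \eqref{IR},
\[
\sum_{\ell\ge1}\gamma_\ell w_\ell(t)\,(V-C\tau_\ell)
=\frac1\Lambda\sum_{\ell\ge1}p_\ell\,w_\ell(t)\,g_\ell
\ge\frac{w_m(t)}{\Lambda}\big[VS(p)-CL(p)\big]\ge0 .
\]
Divide the left-hand side by the probability of still waiting after time $t$, which is positive. The result is the expected payoff from staying for an agent with no information. Hence \eqref{IC} holds. \qed

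\end{document}
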